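# Sleeping bandits with adversarial scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *adversarial scaling*, the mean reward of an arm is a fixed quality times a hidden factor that an adversary resets in every round. Existing algorithms cancel this factor by letting all arms compete for the same traffic. We ask what happens when the adversary also decides which arms are available. With $k$ arms and optimal total reward at most $Q$, we show that the minimax regret is $\min\{Q,\,k^2+\sqrt{kQ}\}$ up to logarithmic factors. When distinct qualities differ by a relative gap $\Delta$, the optimal regret over a long horizon $T$ is $(k^2+k/\Delta)\log T$ up to powers of $\log k$. One polynomial-time algorithm attains both bounds against a fully adaptive adversary. Hiding the scaling can multiply the regret by $k$, but the $k^2$ term vanishes if the qualities are known to lie within a constant factor of each other. Our main tool transfers pairwise comparisons along an adaptively chosen graph, where maximum likelihood can be misled.

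## 1 Introduction

A bandit algorithm learns which actions are good by comparing the rewards they have earned. In display advertising, this comparison is blurred because a click depends on the user as well as on the ad. Lykouris, Mirrokni, and Paes Leme [LMP20] model this by giving arm $a$ the mean reward
$$\mu^t(a)=q^t\cdot\theta(a)$$
in round $t$. The quality $\theta(a)$ is fixed, while the scaling $q^t$ is adversarial and never observed. They show that logarithmic regret remains possible. Their algorithm AAEAS, for example, samples all surviving arms equally often, so the scaling affects all of them alike.

This requires every ad to be eligible for every page-view. Targeting rules and budgets break that requirement, and they are correlated with the users. A mediocre ad aimed at users who click often will have a higher click rate than a good ad aimed at users who rarely click. Two ads can be compared directly only in rounds where both are eligible.

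Arms with changing availability are called *sleeping*. Without scaling, their regret is $\tilde O(\sqrt{kT})$, since each arm has one number to learn. With fully adversarial rewards, it is $\tilde O(k\sqrt T)$ [KNS10]. The latter is also the cost of comparing each pair separately. Adversarial scaling has only $k$ parameters, but it reveals them only through comparisons whose schedule the adversary controls. We therefore ask:

<p align="center"><i>When arms sleep under adversarial scaling, must the learner pay for every pair of arms?</i></p>

**Our contribution.** The learner must pay for every pair, but only to learn its ratio coarsely. All further precision can be bought per arm.

- We give a polynomial-time algorithm with regret $\tilde O(k^2+\sum_a 1/\Delta(a))$ and $\tilde O(k^2+\sqrt{kQ})$ (Theorem 3.1). Here $\Delta(a)$ is the relative gap between $\theta(a)$ and the nearest different quality, and $Q\le T$ bounds the optimal reward. Availability may depend on all past rewards. If the qualities are known to be within a constant factor, the $k^2$ term can be dropped.
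- We exhibit instances with constant gaps on which every algorithm has worst-case regret $\Omega(k^2\log T)$, although $O(k\log T)$ is achievable when the scaling is revealed (Theorem 4.1). Sleeping and hidden scaling together thus cost a factor of $k$.
- We prove a minimax lower bound of $\Omega(\min\{Q,k^2+\sqrt{kQ}\})$ (Theorem 4.3).

The main difficulty is to compare two arms through the opponents they have met, when those opponents were chosen after seeing the noise. Our estimator lets each arm hold a wallet, and the winner of a comparison takes a small share of the loser's wallet. Two arms can be compared once their wallets have nearly the same composition, even if they have never met.

**Related work.** Three lines of work are closest to ours.

- Works on *common adversarial effects* include [LMP20], where all arms are always available, and semiparametric bandits, where the effect is additive. For the latter, Krishnamurthy, Wu, and Syrgkanis [KWS18] allow adaptive action sets and obtain $\tilde O(d\sqrt T)$, which is $\tilde O(k\sqrt T)$ for sleeping arms. Kim, Kim, and Oh [KKO25] obtain the $\sqrt d$ rate for a fixed action set.
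- Works on *sleeping dueling bandits* assume that comparisons are observed directly. Saha and Gaillard [SG21] show that general ordered preferences cost order $k^2\log T/\Delta$. For Bradley–Terry preferences, our method separates this product into $\tilde O(k^2+k/\Delta)$ (Remark 3.6).
- Works on *linear and preference-based contextual bandits* obtain $\sqrt{dT}$-type rates by splitting rounds into accuracy levels [Aue02, Sah21]. That argument needs action sets that do not react to past rewards. For adaptive designs, estimation can be harder by a factor polynomial in the dimension [Lat23]. Jin [Jin26] studies adaptive action sets for linear rewards with no hidden factor. Our result shows that comparison graphs lose only logarithms to adaptivity.

Several of our ingredients are borrowed. Conditioning on a click is the idea behind Cox's partial likelihood [Cox72], and the accuracy levels follow [Aue02]. The wallet update is an online relative of Rank Centrality [NOS17], with a restart as in personalized PageRank. The entropy potential comes from the cut-matching game [KKOV07]. Our covering lemma is an online, fractional version of low-diameter decompositions [AP90, MPX13].

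## 2 Model

There are $k\ge2$ arms with unknown qualities $\theta(a)\in[0,1]$. Each round $t=1,\dots,T$ proceeds as follows.

- The adversary announces a nonempty set $A^t\subseteq[k]$ of *awake* arms.
- The learner selects a distribution $p^t$ on $A^t$.
- The adversary selects a hidden $q^t\in[0,1]$ and reward distributions on $[0,1]$ with means $q^t\theta(a)$.
- The learner pulls $a^t\sim p^t$ and sees only the reward of that arm.

The adversary knows $\theta$ and the entire past, including the learner's past coin flips.

**Regret.** Let $\theta^t_\star=\max_{a\in A^t}\theta(a)$. We measure pseudo-regret against the best awake arm:
$$\mathsf{Reg}=\mathbf E\Big[\sum_{t=1}^T q^t\big(\theta^t_\star-\theta(a^t)\big)\Big].$$
The learner knows a number $Q\ge1$ such that $\sum_t q^t\theta^t_\star\le Q$ always holds. The choice $Q=T$ is always valid. The notation $\tilde O$ hides powers of $\log(kQ)$.

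Since any arm can be the best awake arm, the relevant gaps are between neighbouring qualities, as in [KNS10]:
$$\Delta(a)=\min_{b:\,\theta(b)\neq\theta(a)}\frac{|\theta(a)-\theta(b)|}{\max\{\theta(a),\theta(b)\}}.$$
We set $\Delta(a)=1$ if all qualities are equal.

**Clicks.** After each pull, the learner flips a coin whose probability of heads equals the reward. We call heads a *click* on $a^t$. Given the past and the adversary's move, arm $a$ is clicked with probability $p^t(a)q^t\theta(a)$. Hence, whenever $p^t(a)=p^t(b)$,
$$\Pr[\,a\text{ is clicked}\mid a\text{ or }b\text{ is clicked}\,]=\frac{\theta(a)}{\theta(a)+\theta(b)}.\tag{1}$$
Such a click is a Bradley–Terry *duel* between $a$ and $b$, won by the clicked arm. Its law does not depend on $q^t$.

## 3 An algorithm robust to scaling and sleeping

The natural way to share information across pairs is to fit $\theta$ to all duels by maximum likelihood. For a fixed schedule of duels, the attainable accuracy is governed by effective resistances in the comparison graph [HOS19].

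An adaptive adversary defeats this approach. Suppose that all qualities are equal. The adversary splits the arms into $k/2$ pairs and lets each pair duel once. It then schedules many duels among the winners and many among the losers. The resistance between the two groups tends to $2/k$, which suggests an accurate estimate. Yet one group won every duel between them, so the likelihood drives their estimated ratio to infinity.

### 3.1 Wallet Elimination

We write $|z|$ for the sum of the entries of a nonnegative vector $z$, and $\bar z=z/|z|$. Total variation distance is denoted by $\mathrm{TV}$, and $e_a$ is the $a$-th unit vector.

**Markets.** A *market* has a growing set of member arms. Each member $a$ holds a *wallet* $z_a\in\mathbb R_{\ge0}^k$, which equals $e_a$ when it joins. When $a$ wins a duel against $b$, a *trade* updates both wallets simultaneously:
$$z_a\leftarrow(1-\alpha\eta)z_a+\eta z_b+\alpha\eta\,e_a,\qquad z_b\leftarrow(1-\eta-\alpha\eta)z_b+\alpha\eta\,e_b.\tag{2}$$

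Think of $z_a(c)$ as an amount of a currency worth $\theta(c)$ per unit. By (1), a trade is a fair bet when each wallet is worth its owner's quality. The terms with $\alpha$ pull the wallets back towards that state. The learner does not know what the currencies are worth. But if $\bar z_a\approx\bar z_b$, the unknown values cancel, and $|z_a|/|z_b|$ estimates $\theta(a)/\theta(b)$.

**Levels.** Let $\rho=\lceil\log_2(8k)\rceil$ and $\epsilon_\ell=2^{-\ell}\epsilon_0$. Every pair of arms has one of three statuses:

- it is *unscreened*;
- it is at *level* $\ell\ge0$, which asserts that both qualities are positive and $|\ln(\theta(a)/\theta(b))|\le\epsilon_\ell$;
- one arm *dominates* the other, which asserts that it is strictly better.

In general we take $\kappa=2$ and $\epsilon_0=1/(4\rho)$, and all pairs start unscreened. In the *bounded-ratio variant*, the learner knows a constant $\kappa\ge2$ with $0<\max\theta\le\kappa\min\theta$. We then take $\epsilon_0=\ln\kappa$, and all pairs start at level $0$. In both cases $e^{\epsilon_0}\le\kappa$. Constants in $O(\cdot)$ may depend on $\kappa$.

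Level $\ell$ uses the parameters
$$\delta=\frac1{16\kappa\rho},\qquad \alpha=\frac{\delta^2}{12\kappa^2\rho},\qquad \zeta=\frac{\epsilon_\ell}{32\kappa},\qquad L=4\ln\frac{kQ}{\zeta},\qquad \eta=\frac{\alpha^2\zeta^2}{18\kappa^2L}.$$
In particular,
$$\frac1{\alpha\eta}=O\big(\rho^9L/\epsilon_\ell^2\big).\tag{3}$$

**Local markets.** The cancellation above is most accurate when all currencies in a market have similar values. Each level therefore runs many overlapping local markets.

Level $\ell$ keeps a graph $G_\ell$ on $[k]$, initially without edges. Let $d$ be its current shortest-path distance, with $2^{-\infty}=0$, and define
$$F(a)=\sum_c 2^{-d(a,c)},\qquad \pi_a(c)=\frac{2^{-d(a,c)}}{F(a)}.$$
The level has one market $(c,\tau)$, with its own wallets, for each *centre* $c\in[k]$ and each *weight* $\tau\in\{1,\frac12,\dots,2^{-\rho}\}$. Arm $a$ joins this market permanently as soon as $\pi_a(c)\ge\tau$.

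> **Algorithm 1: Wallet Elimination**
>
> Set $n_0=\lceil128\ln(k^2Q)/\epsilon_0^2\rceil$. In round $t$:
>
> 1. Let $S$ be the set of awake arms that no awake arm dominates. If $|S|\le1$, pull its element, or any awake arm if $S$ is empty, and end the round.
> 2. *Screening round.* If $S$ contains unscreened pairs, let $U$ be their union and pull uniformly from $U$.
>    - If $a$ is clicked, record a win for $a$ in every unscreened pair $\{a,b\}\subseteq U$.
>    - When a pair reaches $n_0$ records, an arm that won more than a fraction $\frac12+\frac{\epsilon_0}{16}$ dominates the other. If neither did, the pair enters level $0$.
>    - End the round.
> 3. Choose a pair $\{a,b\}\subseteq S$ of lowest level $\ell$. Add it to $G_\ell$ as an edge and update the memberships.
> 4. If some level-$\ell$ market contains both arms and has $\mathrm{TV}(\bar z_a,\bar z_b)\le\delta$, compute $\hat D=\ln(|z_a|/|z_b|)$ in that market.
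>    - If $|\hat D|>\epsilon_\ell/4$, the arm with the larger $|z|$ dominates the other. Otherwise, move the pair to level $\ell+1$.
>    - Return to step 1.
> 5. *Level-$\ell$ round.* Pull $a$ or $b$ with probability $\frac12$ each. If there is a click, perform the trade (2) in every level-$\ell$ market containing both, with the clicked arm as winner.

Step 4 cannot succeed at a level that has had no trade. Each round therefore terminates, and the algorithm uses $\mathrm{poly}(k,T)$ arithmetic operations.

**Theorem 3.1.** *Against every adversary, and for every $\gamma\ge1/Q$, Algorithm 1 satisfies*
$$\mathsf{Reg}\le\gamma Q+O\big(\log(kQ)\big)\cdot\Big(k^2\log^2k+\log^{10}k\sum_{a}\frac1{\max\{\Delta(a),\gamma\}}\Big).$$
*In the bounded-ratio variant, the term $k^2\log^2k$ is replaced by $1$.*

The algorithm does not use $\gamma$. Taking $\gamma=1/Q$ gives $\tilde O(k^2+\sum_a1/\Delta(a))$, and taking $\gamma=\sqrt{k/Q}$ gives $\tilde O(k^2+\sqrt{kQ})$.

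### 3.2 Analysis

The first lemma says that the markets are local, cover every edge, and overlap little. It is deterministic, so it holds however the edges are chosen.

**Lemma 3.2.** *At every level and every time:*

1. *Every member of a market is within distance $\rho$ of its centre.*
2. *For every edge, the markets containing both endpoints have total weight at least $1/8$.*
3. *For every arm, the markets containing it have total weight at most $4\rho$.*

*Proof.* Distances only decrease, so $F(a)$ only increases, and $1\le F(a)\le k$. When $a$ joins $(c,\tau)$, we have $2^{-d(a,c)}\ge\pi_a(c)\ge2^{-\rho}$. This proves the first claim.

For $y\in[0,1]$, the possible weights satisfy
$$y-2^{-\rho}\le\sum_{\tau\le y}\tau\le2y.$$
If $a$ and $b$ are adjacent, then $2^{-d(b,c)}\ge\frac12 2^{-d(a,c)}$ and $F(b)\le2F(a)$. Hence $\pi_b(c)\ge\pi_a(c)/4$. The markets containing both arms therefore have weight at least
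$$\sum_c\big(\min\{\pi_a(c),\pi_b(c)\}-2^{-\rho}\big)\ge\frac14-\frac18.$$

For the third claim, split time into at most $\rho$ periods according to $\lfloor\log_2F(a)\rfloor$. Within a period, $\pi_a(c)$ is at most twice its last value in that period. These last values sum to $1$ over $c$. Thus $\sum_c\max_{\text{time}}\pi_a(c)\le2\rho$, and the total weight is at most twice this. ∎

For a member of a market, define the relative error of its wallet by
$$x_a=\frac{\langle z_a,\theta\rangle}{\theta(a)}-1,$$
with $x_a=0$ before its first trade. A *failure* is either of the following events:

- a pair finishes screening with a winning fraction more than $\epsilon_0/16$ away from (1);
- a trade leaves some $|x_a|>\zeta$.

A round is *clean* if no failure has occurred before it starts.

**Lemma 3.3.** *Until the first failure, all statuses are correct. Moreover, in each level-$\ell$ market with at least two members, the qualities are positive, their largest ratio $\omega$ is at most $\min\{\kappa,e^{2\rho\epsilon_\ell}\}$, and*
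$$\frac1{2\kappa}\le|z_a|\le\frac{3\kappa}2\quad\text{for every member }a.\tag{4}$$

*Proof.* We use induction over changes of status. The initial statuses are correct.

Consider a pair that finishes screening, and let $w$ be the probability in (1). In the absence of a failure, a declared domination is correct. If none is declared, then $|w-\frac12|\le\epsilon_0/8$. This gives $|\ln\frac w{1-w}|\le8|w-\frac12|\le\epsilon_0$, so level $0$ is correct.

Suppose now that all statuses so far are correct. Each edge of $G_\ell$ then joins positive qualities with log-ratio at most $\epsilon_\ell$. Lemma 3.2 gives $\omega\le e^{2\rho\epsilon_\ell}$. In the general case this is at most $e^{1/2}<\kappa$. In the bounded-ratio variant, $\omega\le\kappa$ by assumption. Wallets are supported on members and $|x_a|\le\zeta\le\frac12$, which gives (4).

It remains to check step 4. Let $m_a=\langle\bar z_a,\theta\rangle$, so that $|z_a|=\theta(a)(1+x_a)/m_a$. Both $m_a$ and $m_b$ are averages of members' qualities. Therefore
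$$\Big|\ln\frac{m_a}{m_b}\Big|\le(\omega-1)\,\mathrm{TV}(\bar z_a,\bar z_b)\le\delta\,\omega\ln\omega\le2\kappa\rho\delta\epsilon_\ell=\frac{\epsilon_\ell}8.$$
Also $|\ln(1+x_a)|+|\ln(1+x_b)|\le4\zeta\le\epsilon_\ell/8$. So $\hat D$ is within $\epsilon_\ell/4$ of $\ln(\theta(a)/\theta(b))$. If $|\hat D|>\epsilon_\ell/4$, its sign identifies the strictly better arm. Otherwise the log-ratio is at most $\epsilon_\ell/2=\epsilon_{\ell+1}$ in absolute value. ∎

The algorithm trades only wallets of different composition. The next lemma shows that such trades cannot continue for long.

**Lemma 3.4.** *Consider clean rounds only. A level-$\ell$ market with $m$ members makes at most $m/(\alpha\eta)$ trades. If no edge of $G_\ell$ leaves a set $K$, then level-$\ell$ rounds with their pair in $K$ produce at most $32\rho|K|/(\alpha\eta)$ clicks.*

*Proof.* Let $\phi(z)=|z|\,H(\bar z)$, where $H$ is Shannon entropy. This function is homogeneous of degree one. For nonzero nonnegative $u,v$ and $w=u+v$, Pinsker's inequality gives
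$$\begin{aligned}\phi(w)-\phi(u)-\phi(v)&=|u|\,\mathrm{KL}(\bar u\|\bar w)+|v|\,\mathrm{KL}(\bar v\|\bar w)\\&\ge\frac{2|u||v|}{|u|+|v|}\,\mathrm{TV}(\bar u,\bar v)^2\ \ge\ \min\{|u|,|v|\}\,\mathrm{TV}(\bar u,\bar v)^2.\end{aligned}$$
In particular, $\phi$ is superadditive.

At a trade, $\mathrm{TV}(\bar z_a,\bar z_b)>\delta$, because step 4 did not apply. Take $u=(1-\alpha\eta)z_a$ and $v=\eta z_b$. By (4), the new wallets satisfy
$$\phi(z_a')\ge(1-\alpha\eta)\phi(z_a)+\eta\,\phi(z_b)+\frac{\eta\delta^2}{2\kappa},\qquad \phi(z_b')\ge(1-\eta-\alpha\eta)\phi(z_b).$$
By (4) again, every wallet has $\phi\le\frac32\kappa\rho$ before the trade. The sum of $\phi$ over the market therefore grows by at least
$$\frac{\eta\delta^2}{2\kappa}-3\kappa\rho\alpha\eta=3\kappa\rho\alpha\eta.$$
This sum starts at zero, and new members contribute zero. Just before the last trade it is at most $\frac32\kappa\rho m$. Hence there are at most $1+m/(2\alpha\eta)\le m/(\alpha\eta)$ trades.

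For the second claim, let $N$ be the number of clicks. Every market involved lies inside $K$. Count trades in these markets, each with the weight $\tau_M$ of its market $M$. The last two parts of Lemma 3.2 give
$$\frac N8\le\sum_{M\subseteq K}\tau_M\frac{|M|}{\alpha\eta}\le\frac{4\rho|K|}{\alpha\eta}.\qquad∎$$

We now show that the wallets stay accurate. The argument examines one arm at a time and holds for every choice of its opponents. This is what makes the estimator robust to adaptivity.

**Lemma 3.5.** *The probability of a failure is $O(1/Q)$.*

*Proof.* By (1) and the Azuma–Hoeffding inequality, a given pair fails screening with probability at most $2\exp(-n_0\epsilon_0^2/128)$. These probabilities sum to at most $1/Q$.

Fix a level-$\ell$ market and a member $a$. Suppose that $a$ trades with $b$ in a clean round, and let $I$ indicate that $a$ wins. By (2),
$$x_a'-x_a=\eta\Big(I\,\frac{\theta(b)}{\theta(a)}(1+x_b)-(1-I)(1+x_a)-\alpha x_a\Big).$$
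This increment has absolute value at most $2\kappa\eta\le\alpha\zeta/8$, and its two possible values differ by at most $3\kappa\eta$. By (1), its conditional mean is
$$\eta\Big(\frac{\theta(b)}{\theta(a)+\theta(b)}(x_b-x_a)-\alpha x_a\Big).$$

Put $\zeta'=(1-\alpha/4)\zeta$ and suppose that $x_a\ge\zeta'$. The round is clean, so $x_b-x_a\le\alpha\zeta/4$. Also $\alpha x_a\ge3\alpha\zeta/4$. The conditional mean is thus at most $-\eta\alpha\zeta/2$. With $s=8L/(\alpha\zeta)$, Hoeffding's lemma gives
$$\mathbf E\big[e^{s(x_a'-x_a)}\big]\le\exp\Big(-\frac{s\eta\alpha\zeta}2+\frac{9s^2\kappa^2\eta^2}8\Big)=1.$$

An *excursion* starts when a trade in a clean round moves $x_a$ from below $\zeta'$ to at least $\zeta'$. It ends when $x_a$ returns below $\zeta'$ or any failure occurs. Rounds in which $a$ does not trade leave $x_a$ unchanged, so $e^{sx_a}$ is a supermartingale during an excursion. At the start of an excursion, $x_a\le\zeta-\alpha\zeta/8$. By the maximal inequality, it exceeds $\zeta$ during that excursion with conditional probability at most $e^{-s\alpha\zeta/8}=e^{-L}$. The same argument applies to $-x_a$.

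If the first failure occurs in this market, it occurs during an excursion of one of these two kinds. Each trade starts at most two excursions, so by Lemma 3.4 there are at most $2k/(\alpha\eta)$ of them. The level has $k(\rho+1)$ markets, and $Le^{-L}\le4e^{-3L/4}=4(\zeta/kQ)^3$. By (3), the first failure occurs at level $\ell$ with probability
$$O\big(k^2\rho^{10}Le^{-L}/\epsilon_\ell^2\big)=O(\epsilon_\ell/Q).$$
Summing over $\ell$ completes the proof. ∎

*Proof of Theorem 3.1.* Let $g^t=q^t(\theta_\star^t-\langle p^t,\theta\rangle)$, so that $\mathsf{Reg}=\mathbf E\sum_tg^t$. Since $\sum_tg^t\le Q$, Lemma 3.5 shows that rounds that are not clean contribute $O(1)$.

In a clean round, fix a best awake arm $a^\star$. By Lemma 3.3 it lies in $S$, so rounds that end at step 1 cost nothing. We bound the other two kinds of round separately.

**Screening rounds.** Here $g^t=\sum_{b\in U\setminus\{a^\star\}}q^t(\theta_\star^t-\theta(b))/|U|$. Consider one term of this sum.

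- If $\{a^\star,b\}$ is unscreened, then $a^\star\in U$. The term is at most $q^t\theta^t_\star/|U|$, the probability of recording a win for $a^\star$ in this pair.
- Otherwise the pair has a level, so $\theta_\star^t\le2\theta(b)$. The term is at most $q^t\theta(b)/|U|$, the probability that $b$ is clicked. Such a click records at least one win for $b$, because $b\in U$.

Different terms are charged to different records. So $g^t$ is at most the expected number of records made in round $t$. Screening therefore costs at most $\binom k2n_0=O(k^2\rho^2\log(kQ))$ in total. The bounded-ratio variant has no screening rounds.

**Level-$\ell$ rounds.** Every pair in $S$ has level at least $\ell$. Both candidate arms thus have quality at least $e^{-\epsilon_\ell}\theta_\star^t$, which gives
$$g^t\le\epsilon_\ell\,q^t\theta_\star^t\qquad\text{and}\qquad g^t\le\kappa\epsilon_\ell\cdot q^t\langle p^t,\theta\rangle.\tag{5}$$
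By the first inequality, all levels with $\epsilon_\ell\le\gamma$ together cost at most $\gamma Q$.

For a level with $\epsilon_\ell>\gamma\ge1/Q$, we have $L=O(\log(kQ))$. Let $K_\ell=\{a:\Delta(a)\le\epsilon_\ell\}$. No edge of $G_\ell$ leaves $K_\ell$: endpoints of equal quality have equal gaps, and endpoints of different quality both lie in $K_\ell$. If the chosen pair lies outside $K_\ell$, both arms have quality exactly $\theta_\star^t$, and $g^t=0$.

For pairs in $K_\ell$, the second inequality in (5) bounds $g^t$ by $\kappa\epsilon_\ell$ times the probability of a click. By Lemma 3.4 and (3), the level costs at most
$$\kappa\epsilon_\ell\cdot\frac{32\rho|K_\ell|}{\alpha\eta}=O\Big(\rho^{10}\log(kQ)\,\frac{|K_\ell|}{\epsilon_\ell}\Big).$$
Finally, summing a geometric series for each arm gives
$$\sum_{\ell:\,\epsilon_\ell>\gamma}\frac{|K_\ell|}{\epsilon_\ell}\le\sum_a\frac2{\max\{\Delta(a),\gamma\}}.\qquad∎$$

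**Remark 3.6.** The same proof covers the sleeping dueling bandits of [SG21] with Bradley–Terry preferences and adaptive availability. In step 2, duel any unscreened pair in $S$, at a cost of at most $1$ per record. In step 5, duel $a$ against $b$, at a cost of at most $\epsilon_\ell$. Theorem 3.1 then holds with $Q=T$.

## 4 Attacks against every algorithm

We give two attacks showing that the $k^2$ term is needed in both forms of the upper bound. Both use Bernoulli rewards and fix the awake sets and the scaling in advance.

### 4.1 Niche audience attack

Suppose that half of the ads are clicked regularly and the others never are. A successful ad might in fact be poor, and merely be shown to an audience that clicks a great deal. An unsuccessful ad might then be better than it, while still being too weak to get many clicks elsewhere. The cheapest way to rule this out is essentially to test that particular pair.

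**Theorem 4.1.** *Let $k=2n\ge4$, and let $T\ge k^{16}$ be a multiple of $n^2$. There is a family of instances, each with two awake arms per round, at most four distinct qualities, and all gaps at least $\frac12$, such that every algorithm has regret at least $\frac1{96}k^2\ln T$ on one of them.*

*Proof.* Split the arms into sets $I$ and $J$ of size $n$. The awake set cycles through the $n^2$ pairs $\{i,j\}$ with $i\in I$ and $j\in J$.

In the base instance, $\theta=1$ on $I$, $\theta=0$ on $J$, and $q^t=q:=1/(4n)$. Let $N_{ij}$ be the expected number of pulls of $j$ while $i$ is awake in this instance. Its regret is $R=q\sum_{i,j}N_{ij}$.

The alternative $(i,j)$ makes three changes. It sets $\theta(i)=1/(2n)$, it sets $\theta(j)=1/n$, and it sets $q^t=\frac12$ whenever $i$ is awake. Every awake arm other than $j$ keeps its mean reward. The mean of $j$ becomes $2q$ when $i$ is awake and $q/n$ otherwise.

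Let $P$ and $P_{ij}$ be the laws of the history in the two instances. For $y\le\frac12$, the divergence from Bernoulli$(0)$ to Bernoulli$(y)$ is $-\ln(1-y)\le2y$. The chain rule gives
$$\mathrm{KL}(P\|P_{ij})\le4qN_{ij}+\frac{2q}n\sum_{i'\in I}N_{i'j}.$$
These bounds sum to $6R$ over all pairs. Fix a pair with $\mathrm{KL}(P\|P_{ij})\le6R/n^2$, and let $R'$ be the regret on its alternative.

Let $E$ be the event that $j$ is pulled in at least half of the $T/n^2$ rounds with awake set $\{i,j\}$. In these rounds, pulling $j$ costs $q$ in the base instance, and pulling $i$ costs $q$ in the alternative. The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $P(E)+P_{ij}(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P_{ij})}$. Hence
$$R+R'\ge\frac{qT}{2n^2}\cdot\frac12e^{-6R/n^2}=\frac T{2k^3}\,e^{-24R/k^2}.$$
If $R<\frac1{96}k^2\ln T$, the right side is at least $T^{3/4}/(2k^3)\ge2\sqrt T$. Since $\frac1{96}k^2\ln T\le\sqrt T$, we conclude that $R'\ge\sqrt T\ge\frac1{96}k^2\ln T$. ∎

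**Remark 4.2.** If the scaling is revealed, a standard upper confidence bound policy has regret $O(k\log T)$ on this whole family. Let $X(a)$ be the total scaling over past pulls of $a$. Multiplicative Chernoff bounds for martingales give an index that, with probability $1-1/T$, always lies between $\theta(a)$ and $\frac32\theta(a)+O(\log T)/X(a)$. Arm $a$ can be preferred to an arm of quality $v\ge2\theta(a)$ only while $X(a)=O(\log T/v)$. These pulls cost $O(\log T)$ for each of the at most three positive values of $v$.

The term $k\log T/\Delta$ is needed even without sleeping. For $\Delta\le\frac12$, take one arm of mean $\frac14$ and $k-1$ arms of mean $\frac14(1-\Delta)$. The alternatives raise one of the latter to $1/(4(1-\Delta))$. All these instances have gaps at least $\Delta$, and the argument of Lai and Robbins [LR85] gives regret $\Omega(k\log T/\Delta)$ on one of them as $T\to\infty$.

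Combining this with Theorems 3.1 and 4.1, the optimal worst-case regret over instances with all gaps at least $\Delta$ is $(k^2+k/\Delta)\log T$ for large $T$, up to powers of $\log k$.

### 4.2 Shrinking means attack

In the second attack, the best awake arm is far better than all the others. It goes to sleep at about the time the learner would have found it.

**Theorem 4.3.** *For every $k\ge8$ and $Q\ge1$, there is a horizon at which every algorithm has regret $\Omega(\min\{Q,k^2+\sqrt{kQ}\})$ on some instance with optimal reward at most $Q$.*

*Proof.* Ordinary Bernoulli bandits have minimax regret $\Omega(\min\{T,\sqrt{kT}\})$ [ACFS02]. Taking $T=\lfloor Q\rfloor$ gives $\Omega(\min\{Q,\sqrt{kQ}\})$. It remains to prove a bound of $\Omega(\min\{Q,k^2\})$.

Let $s=\lfloor k/2\rfloor$ and $B=\min\{k/8,Q/s\}$, and let $M\ge B$ be a large integer. Draw a uniformly random ordering $\sigma_1,\dots,\sigma_k$ of the arms. Set $\theta(\sigma_i)=M^{1-i}$ and $q^t=B/M$. For $i=1,\dots,s$, phase $i$ lasts $M^i$ rounds and has awake set $\{\sigma_i,\dots,\sigma_k\}$. The optimal reward is $B$ per phase, and $sB\le Q$ in total.

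First consider a modified game in which only the best awake arm can yield a reward. At the start of phase $i$, given the history, $\sigma_i$ is uniform among at least $k/2$ arms. Until the first reward of the phase, the pulls follow a sequence that does not depend on $\sigma_i$. So the phase yields a reward with probability at most $2B/k$. After a first reward, the expected further reward in the phase is at most $B$. The learner therefore earns at most $(2B/k)(1+B)\le B/2$ per phase in expectation.

The real and modified games can be coupled until some other arm yields a reward. This happens with probability at most $sB/M$, and the expected reward from then on is at most $1+sB$. For large $M$, the regret averaged over $\sigma$ is thus at least $sB/3=\Omega(\min\{Q,k^2\})$. ∎

This construction uses a constant scaling and a horizon exponential in $k$. It shows that our bound is optimal as a function of $k$ and $Q$. The cost of hiding the scaling is shown by Theorem 4.1, whose horizon can be polynomial in $k$.

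## 5 Conclusion

When arms sleep under adversarial scaling, the learner may have to check every pair for a large hidden difference in quality. After that check, small differences cost no more than for stochastic arms, up to logarithms. This holds even if availability reacts to past rewards.

Two questions remain open. First, as a function of $k$ and $T$ alone, our bounds give the minimax rate $\sqrt{kT}$ up to logarithms when $T\ge k^3$ or the qualities have a known bounded ratio. We do not determine the rate for arbitrary qualities when $k\ll T\ll k^3$. Second, we have not optimized the factor $\log^{10}k$, and a practical version of the algorithm would need a much smaller one.
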